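\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\sS}{\mathsf S}
\newcommand{\tL}{\tilde L}
\newcommand{\aD}{\alpha_{\rm D}}
\newcommand{\aP}{\alpha_{\rm P}}
\newcommand{\KL}[1]{H_\pi(#1)}
\newcommand{\FS}[1]{J_\pi(#1)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\sgn}{sgn}

\title{ELF Revisited: Sharp Rates for Federated Langevin Algorithms\\ and a Variant with Asymptotically Free Compression}
\author{Claude}
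\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Error Feedback Langevin algorithms D-ELF, P-ELF and B-ELF of Karagulyan and Richt\'arik sample from a Log-Sobolev target with $\alpha$-contractive compression of the uplink, the downlink, or both. Their known KL guarantees lose factors $\alpha^{-2}$, $\alpha^{-2}$ and $\alpha^{-4}$ against the standard bound for Langevin Monte-Carlo. We prove that the correct factors are $\alpha^{-2}$, $\alpha^{-1}$ and $\alpha^{-3}$, with matching lower bounds on the bias. For Top-$r$ and all other sparsifiers, all three factors drop to $\alpha^{-1}$ up to logarithms, and D-ELF with Top-$r$ cannot do better at any step-size. We then add an integral term to the error feedback. With arbitrary contractive compressors in both directions and a common random seed, the resulting method reaches KL error $\varepsilon$ in $\tO(d/\varepsilon+\alpha^{-1}(d/\varepsilon)^{1/3})$ iterations at fixed condition number. Only $\tO(\alpha^{-1}(d/\varepsilon)^{1/3})$ of them need to communicate.
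\end{abstract}

\section{Introduction}

In Bayesian federated learning, $n$ devices and a server cooperate to sample from
\[
\pi(x)\propto\exp(-F(x)),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad x\in\RR^d .
\]
Only device $i$ can evaluate $\nabla F_i$, and messages are compressed to save bandwidth. Karagulyan and Richt\'arik \cite{elf} introduced three algorithms for this problem that accept biased compressors. Under a Log-Sobolev inequality, they proved that D-ELF and P-ELF reach KL error $\varepsilon$ in $\tO(d/(\alpha^2\varepsilon))$ iterations, and the bidirectional B-ELF in $\tO(d/(\alpha^4\varepsilon))$ iterations. Here $\alpha$ is the contraction coefficient, and condition numbers are suppressed. For Top-$1$ compression the last bound amounts to $\tO(d^5/\varepsilon)$ transmitted numbers, against $\tO(d^2/\varepsilon)$ without compression. They left open whether error feedback can provably save communication in sampling.

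We improve their two convergence theorems and answer this question.
\begin{itemize}
\item \emph{Arbitrary contractive compressors} (Section~\ref{sec:general}). The factor $\alpha^{-2}$ of P-ELF becomes $\alpha^{-1}$, and the factor $\alpha^{-4}$ of B-ELF becomes $\alpha^{-3}$. The algorithms and the assumptions are unchanged.
\item \emph{Sparsifiers} (Section~\ref{sec:shrink}). All three algorithms need only $\tO(d/(\alpha\varepsilon))$ iterations. For B-ELF with Top-$1$, this replaces $d^5$ by $d^2$.
\item \emph{Lower bounds} (Section~\ref{sec:lower}). None of these powers of $\alpha$ can be improved, and neither can the factor $\alpha^{-2}$ of D-ELF for arbitrary compressors.
\item \emph{A new method, I-ELF} (Sections~\ref{sec:ielf} and~\ref{sec:ielf-analysis}). It uses the same number of gradients and messages per iteration as B-ELF. Given a common seed, its leading complexity term does not depend on $\alpha$, and with Top-$1$ it transmits $\tO(d^{4/3}\varepsilon^{-1/3})$ numbers.
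\end{itemize}

\subsection{Langevin sampling}

Every method in this paper iterates
\begin{equation}\label{eq:lmc}
x_{k+1}=x_k-\gamma g_k+\sqrt{2\gamma}\,Z_k ,
\end{equation}
with a step-size $\gamma>0$ and independent standard Gaussian vectors $Z_k$. The choice $g_k=\nabla F(x_k)$ is Langevin Monte-Carlo (LMC). Its KL error decays geometrically to a bias of order at most $L^2d\gamma/\mu$, where $L$ and $\mu$ are the smoothness and Log-Sobolev constants \cite{vw}. This gives the complexity $\tO(L^2d/(\mu^2\varepsilon))$.

\subsection{EF21 and EF21-P}

EF21 \cite{ef21} lets a receiver follow a moving gradient: the sender compresses the difference between the gradient and the receiver's current estimate. EF21-P \cite{ef21p} does the same with the iterate. The usual analysis bounds the tracking error by $1/\alpha$ times the length of one step. This suits optimization, where consecutive steps can be aligned. A Langevin path, however, is diffusive, and in $1/\alpha$ iterations it travels only about $1/\sqrt\alpha$ step lengths. Our results determine when error feedback benefits from this.

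\subsection{Related work}

The closest work is \cite{elf}. To our knowledge its bounds are the best available for Langevin sampling with contractive compressors. Langevin-MARINA \cite{marina} also works under a Log-Sobolev inequality. It needs unbiased compressors, and its iteration bound is linear in $d/\varepsilon$. QLSD \cite{qlsd} uses unbiased compressors for strongly log-concave targets. Local steps are another way to reduce communication \cite{deng,afhmc}.

Several of our tools come from optimization. The replacement of the quadratic mean of the smoothness constants by their arithmetic mean was achieved for EF21 in \cite{reloaded}. The tracker inside I-ELF combines the momentum of \cite{momentum} with the damped accumulated error of EControl \cite{econtrol}. Its analysis uses virtual iterates \cite{sk}, and its last step uses repeated compression \cite{huang}. Tight rates for error feedback in optimization are studied in \cite{tight}. From harmonic analysis we borrow a Rademacher--Menshov type bound on the square variation \cite{lewko}.

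With exact gradients, multi-loop samplers now have query complexity of order $d^{1/5}$ \cite{cloud}, or even $d^{o(1)}$ in total variation \cite{guo}. Run without compression, they exchange fewer numbers than the methods below when $d$ is large. Those works do not treat compressed messages. Our subject is the setting of \cite{elf}, with one gradient and one contractively compressed message per device and iteration. We do not claim optimality among all communication protocols.

\subsection{Structure of the paper}

Section~\ref{sec:setup} fixes the assumptions and Section~\ref{sec:algs} defines the algorithms. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:scheme} gives the lemmas on which they rest, and Section~\ref{sec:conclusion} concludes. The Appendix contains all proofs.

\section{Problem setup}\label{sec:setup}

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{X}_{L^2}=(\EE\norm X^2)^{1/2}$. The $j$-th coordinate of $x_k$ is $x_{k,j}$, and the law of $x_k$ is $\rho_k$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. The notation $\tO$ hides powers of logarithms of the problem parameters and of $\KL{\rho_0}/\varepsilon$.

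\subsection{Mathematical framework}

We assume that $\nabla F$ is $L$-Lipschitz and that each $\nabla F_i$ is $L_i$-Lipschitz. Put
\[
\tL:=\frac1n\sum_{i=1}^nL_i,\qquad \bar L:=\frac1n\sum_{i=1}^nL_i^2 .
\]
We may take $L\le\tL$. The bounds of \cite{elf} involve $\bar L$, which is at least $\tL^2$ and can be $n$ times larger.

\begin{definition}[Contractive compressor]
For $\alpha\in(0,1]$, the class $\BB(\alpha)$ consists of the random maps $\cQ:\RR^d\to\RR^d$ with $\EE\norm{\cQ(v)-v}^2\le(1-\alpha)\norm v^2$ for all $v$.
\end{definition}

\begin{definition}[Shrinking compressor]
A compressor is shrinking if always $\cQ(v)_j=\xi_jv_j$ with $\xi_j\in[0,1]$. The numbers $\xi_j$ may be random and may depend on $v$.
\end{definition}

Top-$r$ keeps the $r$ entries of largest magnitude, with ties broken by index. It is shrinking and belongs to $\BB(r/d)$. The identity, unscaled random sparsification, thresholding, rounding toward zero and their compositions are also shrinking.

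The randomness of a compressor call is independent of the earlier computation and of the vectors $Z_k$. Simultaneous calls need not be independent of each other. Throughout, $\cQ^{\rm D}\in\BB(\aD)$ acts on the uplink and $\cQ^{\rm P}\in\BB(\aP)$ on the downlink. When both are present, $\alpha:=\min\{\aD,\aP\}$.

\begin{definition}[Log-Sobolev inequality]
Let $\KL\nu=\int\log\frac\nu\pi\,d\nu$ and $\FS\nu=\int\norm{\nabla\log\frac\nu\pi}^2d\nu$. The target satisfies LSI with constant $\mu>0$ if $\KL\nu\le\FS\nu/(2\mu)$ for all probability measures $\nu$.
\end{definition}

We assume LSI and $\KL{\rho_0}<\infty$. It is standard that then $\mu\le L$ and that $\rho_0$ has a finite second moment. Hence all random vectors below are square integrable. No convexity is assumed.

\section{The ELF algorithms}\label{sec:algs}

\subsection{Dual, primal and bidirectional compression}

The \emph{EF21 tracker} of a signal $(s_k)_{k\ge0}$ is the sequence
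\begin{equation}\label{eq:tracker}
u_0=s_0,\qquad u_k=u_{k-1}+\cQ(s_k-u_{k-1}).
\end{equation}
B-ELF \cite{elf} runs \eqref{eq:lmc} with two layers of trackers:
\[
w_k=w_{k-1}+\cQ^{\rm P}(x_k-w_{k-1}),\qquad
g^i_k=g^i_{k-1}+\cQ^{\rm D}(\nabla F_i(w_k)-g^i_{k-1}),\qquad
g_k=\frac1n\sum_{i=1}^ng^i_k .
\]
D-ELF is the case $\aP=1$, where $\cQ^{\rm P}$ is the identity. P-ELF is the case $\aD=1$. For all methods we use the initialization of B-ELF in \cite{elf}, namely $w_0=x_0$ and $g_0^i=\nabla F_i(x_0)$.

\subsection{Integral error feedback: I-ELF}\label{sec:ielf}

The error of \eqref{eq:tracker} can point in one direction for a long time, and this biases the sample. We therefore make the sender remember what the receiver has missed. The \emph{integral tracker} with parameter $\lambda$ starts from $u_0=m_0=s_0$ and $I_0=0$. On input $s_k$ it computes
\begin{equation}\label{eq:itracker}
I_{k+1}=I_k+s_k-u_k,\qquad m_{k+1}=m_k+\lambda(s_k-m_k),\qquad
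u_{k+1}=u_k+\cQ(m_{k+1}+\lambda I_{k+1}-u_k).
\end{equation}
Only the compressed vector is sent, and the receiver stores only the output $u_k$.

Algorithm~\ref{alg} uses this tracker on the uplink and offers two downlinks. Option A assumes a common seed, from which all parties generate the vectors $Z_k$. Option B uses no shared randomness.

\begin{algorithm}[ht]
\caption{I-ELF}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x_0=w_0\sim\rho_0$, $\gamma$, $K$, $\lambda=\alpha/40$, $g_0^i=\nabla F_i(x_0)$, $g_0=\bar g_0=\nabla F(x_0)$.
\FOR{$k=0,\dots,K-1$}
\STATE Device $i$ applies \eqref{eq:itracker} with $\cQ^{\rm D}$ to the input $\nabla F_i(w_k)$, obtaining $I^i_{k+1}$ and the output $g^i_{k+1}$.
\STATE From the compressed messages, the server forms $\bar g_{k+1}=\frac1n\sum_ig^i_{k+1}$.
\STATE \emph{Option A.} The server applies \eqref{eq:itracker} with $\cQ^{\rm P}$ to the input $\bar g_k$, obtaining $I^0_{k+1}$ and the output $g_{k+1}$. It broadcasts the compressed vector. Every party computes $w_{k+1}=x_{k+1}$ by \eqref{eq:lmc}.
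\STATE \emph{Option B.} The server computes $x_{k+1}$ by \eqref{eq:lmc} and sets $g_{k+1}=\bar g_{k+1}$, $I^0_{k+1}=0$. It broadcasts $w_{k+1}-w_k:=\cQ^{\rm P}(x_{k+1}-w_k)$.
\ENDFOR
\STATE Starting from $\hat I^i=0$, device $i$ performs and transmits $M=\lceil\frac2\alpha\log\frac1{L\gamma}\rceil$ updates $\hat I^i\leftarrow\hat I^i+\cQ^{\rm D}(I^i_K-\hat I^i)$.
\STATE {\bfseries Return:} $\hat x=x_K-\gamma\big(I^0_K+\frac1n\sum_i\hat I^i\big)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence of the methods}\label{sec:results}

We measure errors with a discounted norm. Fix $K\ge1$, put $q=e^{-\mu\gamma}$, and define for a random sequence $a$
\[
\tn a^2:=\gamma\sum_{k=0}^{K-1}q^{K-1-k}\,\EE\norm{a_k}^2 .
\]
Sequences are extended by $a_k=a_0$ for $k<0$. We write $(\sS a)_k=a_{k-1}$ and $\Delta a=a-\sS a$. The scale of the displacement of \eqref{eq:lmc} over $t$ iterations is
\[
\Gamma(t):=t\gamma\tn g+\sqrt{t\gamma d/\mu}.
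\]

\subsection{A unified analysis of D-ELF, P-ELF and B-ELF}\label{sec:general}

The first bound below is the usual EF21 estimate. The second uses that the new Gaussian vector is independent of the old error.

\begin{proposition}\label{prop:ef}
Let $u$ be the EF21 tracker of $s$ with $\cQ\in\BB(\alpha)$, and let $\mu\gamma\le\alpha/2$. Then
\[
\tn{s-u}\le\frac{5\sqrt{1-\alpha}}{\alpha}\tn{\Delta s}.
\]
If the signal is the sequence $x$ of \eqref{eq:lmc}, then also $\tn{x-u}\le5\Gamma(1/\alpha)$.
\end{proposition}

\begin{theorem}\label{thm:general}
Let $\Lambda:=L+\tL\sqrt{1-\aD}/\aD$ and $0<\gamma\le c\,\aP/\Lambda$. For every $K$, the iterates of D-ELF, P-ELF and B-ELF satisfy
\[
\KL{\rho_K}\le2e^{-\mu\gamma K}\KL{\rho_0}+C\,\frac{\Lambda^2d\gamma}{\aP\,\mu}.
\]
\end{theorem}

For P-ELF we have $\Lambda=L$, so the local constants $L_i$ play no role.

\subsection{Shrinking compressors}\label{sec:shrink}

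The independence argument fails on the uplink, because the increments of $\nabla F_i(w_k)$ can be largely predictable. For shrinking compressors we use a pathwise argument instead. Let $N=2^J$ be the smallest power of two with $N\ge8/\alpha$. Define the coordinatewise square variation of a signal over the last $N$ steps by
\[
V_k(s)^2:=\sum_{j=1}^d\ \max_{k-N\le t_0<\dots<t_p\le k}\ \sum_{l=1}^p\big(s_{t_l,j}-s_{t_{l-1},j}\big)^2 .
\]
The maximum is over $p$ and over the times, separately for each coordinate. Note that $V_k$ is a seminorm.

\begin{proposition}\label{prop:shrink}
Let $u$ be the EF21 tracker of $s$ with a shrinking $\cQ\in\BB(\alpha)$, and let $\mu\gamma N\le2/5$. Then
\[
\tn{s-u}\le4\tn{V(s)}\qquad\text{and}\qquad\tn{V(u)}\le6\tn{V(s)}.
\]
\end{proposition}

By the second inequality, the downlink does not make the signal harder for the uplink to track. As a result, the two compression coefficients no longer multiply.

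\begin{theorem}\label{thm:shrink}
Let both compressors be shrinking. Put $\ell=1+\log(1/\alpha)$, and let $0<\gamma\le c\,\alpha/(\ell\tL)$. For every $K$, the iterates of D-ELF, P-ELF and B-ELF satisfy
\[
\KL{\rho_K}\le2e^{-\mu\gamma K}\KL{\rho_0}+C\,\frac{\ell^4\tL^2d\gamma}{\alpha\mu}.
\]
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}

The bias in Theorem~\ref{thm:general} is attained on Gaussian targets. In particular, Theorem~\ref{thm:shrink} is false for general contractive compressors.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $0<\mu\le L$. In each case below there are compressors with the given coefficients, and functions $F_i$ with $L$-Lipschitz gradients, for which $\pi$ is Gaussian with LSI constant $\mu$ and the bias $\mathcal B:=\limsup_{K\to\infty}\KL{\rho_K}$ obeys the stated bound.
\begin{enumerate}
\item[(i)] B-ELF with $\aP\le\aD\le1/2$ and $\gamma\le\aP\aD/L$: \ $\mathcal B\ge cL^2d\gamma/(\aP\aD^2\mu)$.
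\item[(ii)] P-ELF with $\aP\le1/2$, $\mu=L$ and $\gamma\le\aP/L$: \ $\mathcal B\ge cL^2d\gamma/(\aP\mu)$.
\item[(iii)] D-ELF with $\aD\le1/2$, $L\ge4\mu$ and any given $\gamma>0$: \ $\mathcal B\ge cL^2d\gamma/(\aD^2\mu)$.
\end{enumerate}
\end{theorem}

The compressors in Theorem~\ref{thm:lower} are built for the purpose. The next bound concerns Top-$r$ itself, and it applies to the number of iterations at every step-size.

\begin{theorem}\label{thm:topr}
Let $L\ge2\mu$, $0<\varepsilon\le c$, $d\ge C\log(L/(\mu\varepsilon))$, $1\le r\le d/4$ and $\alpha=r/d$. There are two problems with the following properties. Each has $n=2$, convex $F_i$ with $L$-Lipschitz gradients, a $\mu$-strongly convex $F$, and $\KL{\rho_0}\le d$. If D-ELF with Top-$r$ and a pair $(\gamma,K)$ achieves $\KL{\rho_K}\le\varepsilon$ on both problems, then
\[
K\ge c\,\frac{L^2d}{\alpha\mu^2\varepsilon}.
\]
\end{theorem}

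\subsection{Convergence analysis of I-ELF}\label{sec:ielf-analysis}

Let $(\cA s)_k:=\sum_{t\ge1}\lambda(1-\lambda)^{t-1}s_{k-t}$ be the exponential moving average of a signal. The integral tracker controls the accumulated error $I_k=\sum_{t<k}(s_t-u_t)$ in terms of $s-\cA s$.

\begin{proposition}\label{prop:integral}
Consider \eqref{eq:itracker} with any $\cQ\in\BB(\alpha)$, $\lambda\le\alpha/40$ and $\mu\gamma\le\lambda/2$. Put $P=\tn{s-\cA s}$. Then
\[
\tn I\le4P/\lambda,\qquad\tn{s-u}\le6P,\qquad\tn{u-\cA u}\le19P .
\]
\end{proposition}

\begin{theorem}\label{thm:ielf}
Let the compressors be arbitrary elements of $\BB(\aD)$ and $\BB(\aP)$, and let $0<\gamma\le c\,\alpha/\tL$. Put $\chi=1$ for Option A and $\chi=1/\aP$ for Option B. For every $K\ge1$, the law $\hat\rho$ of the output of I-ELF satisfies
\[
\KL{\hat\rho}\le2e^{-\mu\gamma K}\KL{\rho_0}+C\,\frac{L^2d}{\mu}\Big(\chi\gamma+\frac{\tL^2\gamma^3}{\alpha^3}\Big).
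\]
\end{theorem}

With Option A, compression enters the bias only at third order in $\gamma$. The same holds without a common seed in the setting of D-ELF, where $\aP=1$.

\subsection{Discussion on the communication complexity}

\begin{corollary}\label{cor}
Let $0<\varepsilon\le1$. KL error $\varepsilon$ is reached in $\tO(\Lambda^2d/(\aP\mu^2\varepsilon))$ iterations in the setting of Theorem~\ref{thm:general}, and in $\tO(\tL^2d/(\alpha\mu^2\varepsilon))$ iterations in the setting of Theorem~\ref{thm:shrink}. I-ELF needs
\[
\tO\Big(\frac{\chi L^2d}{\mu^2\varepsilon}+R\Big)\ \text{ iterations, where }\
R:=\frac1\alpha\bigg[\frac{\tL}{\mu}+\Big(\frac{L^2\tL^2d}{\mu^4\varepsilon}\Big)^{1/3}\bigg].
\]
With Option A, the same bound can be achieved while communicating in only $\tO(R)$ iterations in expectation.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Iteration complexity up to logarithms, for $\aD=\aP=\alpha$ on the compressed links and $D:=d/(\mu^2\varepsilon)$.}
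\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Method&Compressors&Bound in \cite{elf}&This paper&Tightness\\
\midrule
D-ELF&contractive&$\bar LD/\alpha^2$&$\tL^2D/\alpha^2$&Theorem~\ref{thm:lower}(iii)\\
P-ELF&contractive&$\bar LD/\alpha^2$&$L^2D/\alpha$&Theorem~\ref{thm:lower}(ii)\\
B-ELF&contractive&$\bar LD/\alpha^4$&$\tL^2D/\alpha^3$&Theorem~\ref{thm:lower}(i)\\
\midrule
D-ELF&shrinking&$\bar LD/\alpha^2$&$\tL^2D/\alpha$&Theorem~\ref{thm:topr}\\
B-ELF&shrinking&$\bar LD/\alpha^4$&$\tL^2D/\alpha$&Theorem~\ref{thm:topr}\\
\midrule
I-ELF, Option B&contractive&&$L^2D/\alpha+R$&\\
I-ELF, Option A&contractive&&$L^2D+R$&\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects the rates. Theorem~\ref{thm:topr} applies to B-ELF over the class of shrinking compressors, because the identity is an admissible downlink. It also shows that D-ELF with Top-$r$ sends at least $cL^2d^2/(\mu^2\varepsilon)$ numbers per device for every $r\le d/4$. Up to logarithms, this is the standard upper bound for uncompressed LMC. So, in the worst case, Top-$r$ brings no saving to D-ELF.

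I-ELF does save communication. At fixed condition numbers, Option A with Top-$r$ exchanges $\tO(rR)=\tO(d^{4/3}\varepsilon^{-1/3})$ numbers per device. For comparison, on $\mathcal N(0,I_d)$ the stationary law of LMC is $\mathcal N(0,(1-\gamma/2)^{-1}I_d)$. A bias below $\varepsilon$ therefore forces $\gamma\lesssim\sqrt{\varepsilon/d}$, and the $1/\gamma$ iterations needed to forget the starting point cost at least of order $d^{3/2}\varepsilon^{-1/2}$ numbers.

\section{General scheme of the proofs}\label{sec:scheme}

All upper bounds follow from one lemma, a discounted form of the interpolation method of \cite{vw}. It reduces convergence to a bound on the gradient error in the norm $\tn\cdot$.

\begin{lemma}\label{lem:master}
Let $\gamma\le1/(8L)$, $y_0\sim\rho_0$, and $y_{k+1}=y_k-\gamma v_k+\sqrt{2\gamma}Z_k$ for $k<K$. Assume that $(y_k,v_k)$ is square integrable and independent of $Z_k$. Put $\delta_k=v_k-\nabla F(y_k)$. Suppose that
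\[
\tn\delta^2\le a\tn v^2+b\,d/\mu\qquad\text{with }0\le a\le1/300\text{ and }b\ge0 .
\]
Then the law $\nu_K$ of $y_K$ satisfies
\[
\KL{\nu_K}\le2q^K\KL{\rho_0}+(24L^2\gamma+6b+72aL)\,d/\mu .
\]
\end{lemma}

For Theorem~\ref{thm:shrink} we must pass the variation through the map $\nabla F_i$. This is not immediate, since each coordinate chooses its own times while the map mixes coordinates. Dyadic partitions are common to all coordinates, and reducing to them costs one logarithm.

\begin{lemma}\label{lem:variation}
If $G:\RR^d\to\RR^d$ is $L_G$-Lipschitz, then $V_k(G(s))\le\sqrt2(J+1)L_GV_k(s)$. If $\mu\gamma N\le2/5$, the iterates \eqref{eq:lmc} satisfy
\[
\tn{V(x)}\le\tfrac54N\gamma\tn g+3(J+1)\sqrt{N\gamma d/\mu}.
\]
\end{lemma}

For Theorem~\ref{thm:lower} we first create a large tracking error in many coordinates. The compressor then converts its norm into a persistent force on a single coordinate.

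\begin{lemma}\label{lem:funnel}
Consider B-ELF or D-ELF. Suppose that $F(x)-\mu x_1^2/2$ does not depend on the coordinate $x_1$, and that $w_{k,1}=x_{k,1}$ for all $k$. Suppose also that $\cQ^{\rm D}(v)_1=\aD(v_1-\varrho(v))$, where $0\le\varrho(v)\le\norm v$. Let $v^i_k$ be the input of the compressor of device $i$ at time $k$, and put $R_k=\frac1n\sum_i\EE\varrho(v^i_k)$. Then
\[
\limsup_{K\to\infty}\KL{\rho_K}\ge\frac1{2\mu}\Big(\liminf_{k\to\infty}R_k\Big)^2 .
\]
\end{lemma}

Theorem~\ref{thm:topr} is a two-point argument in the style of Le Cam. The Gaussian noise keeps Top-$r$ occupied with half of the coordinates, so a small change of the potential in the other half is never transmitted.

\section{Conclusion}\label{sec:conclusion}

We determined the power of the contraction coefficient in the bias of each ELF algorithm. For sparsifiers, the guarantee for bidirectional compression is the same as for uplink compression alone. Integral error feedback with a common seed removes the coefficient from the leading term for all contractive compressors, and it communicates less than LMC.

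\subsection{Future work}

Some gaps remain. The lower bound for P-ELF does not address the dependence on $L/\mu$. The one for B-ELF with general compressors requires $\aP\le\aD$. We do not know whether the logarithms in Theorem~\ref{thm:shrink} are needed, or whether the rate of Option A can be obtained by a single-loop method without a common seed.

\appendix

\section{Proofs of the propositions}

We use two properties of the discounted norm throughout. If $\mu\gamma\le1$, the total weight is at most $\gamma/(1-q)\le2/\mu$. Also, by reindexing, the sequence $(a_{k-t}\mathbf 1_{k\ge t})_k$ has norm at most $q^{-t/2}\tn a$. It follows that
\begin{equation}\label{eq:shift}
\tn{\sS^ta}\le q^{-t/2}\tn a\quad\text{if }a_0=0,\qquad\quad
\tn{x-\sS^tx}\le tq^{-t/2}\gamma\tn g+2\sqrt{t\gamma d/\mu}.
\end{equation}
For the second bound, note that $x_k-x_{k-t}$ is a sum of at most $t$ drift terms and of a Gaussian vector with second moment at most $2t\gamma d$.

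\subsection{Proof of Proposition~\ref{prop:ef}}

Let $e=s-u$, so that $e_0=0$. The input of the compressor at time $k$ is $e_{k-1}+\Delta s_k$. Contractivity and \eqref{eq:shift} give
\[
\tn e\le\sqrt{1-\alpha}\,\big(q^{-1/2}\tn e+\tn{\Delta s}\big).
\]
Put $\beta=\alpha/5$. Since $\sqrt{1-\alpha}\,q^{-1/2}\le e^{-\alpha/4}\le1-\beta$, the first claim follows.

Now let $s=x$. The vector $Z_{k-1}$ is independent of $(e_{k-1},g_{k-1})$, so
\[
\EE\norm{e_k}^2\le(1-\alpha)\big(\EE\norm{e_{k-1}-\gamma g_{k-1}}^2+2\gamma d\big).
\]
Sum with the weights and use $(y+z)^2\le y^2/(1-\beta)+z^2/\beta$:
\[
\tn e^2\le(1-\beta)^2\big(\tn e+\gamma\tn g\big)^2+\frac{4\gamma d}\mu
\le(1-\beta)\tn e^2+\frac{\gamma^2\tn g^2}\beta+\frac{4\gamma d}\mu .
\]
Hence $\tn e^2\le25\gamma^2\tn g^2/\alpha^2+20\gamma d/(\alpha\mu)\le25\Gamma(1/\alpha)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:shrink}}

Let $e=s-u$ and $v_t=s_t-u_{t-1}$. Write $u_{t,j}=u_{t-1,j}+\xi_{t,j}v_{t,j}$ with $\xi_{t,j}\in[0,1]$. For $t\le0$ we have $v_t=e_t=0$, and we take $\xi_{t,j}=0$. Fix $k$ and put $W=V_k(s)+\norm{e_{k-N}}$. We first show that, on every sample path,
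\begin{equation}\label{eq:path}
V_k(u)\le W\qquad\text{and}\qquad\sum_{t=k-N+1}^k\sum_{j=1}^d\xi_{t,j}v_{t,j}^2\le W^2 .
\end{equation}

Freeze the path. Draw independent auxiliary Bernoulli variables with means $\xi_{t,j}$, and let $\EE'$ denote expectation over them. Start from $u'_{k-N}=u_{k-N}$. Set $u'_{t,j}=s_{t,j}$ if the variable with index $(t,j)$ equals one, and $u'_{t,j}=u'_{t-1,j}$ otherwise. By induction, $\EE'u'_t=u_t$.

Let $\tau_j(t)$ be the last time in $(k-N,t]$ at which coordinate $j$ was copied, or $k-N$ if there is none. Then
\[
u'_{t,j}=s_{\tau_j(t),j}-e_{k-N,j}\mathbf 1\{\tau_j(t)=k-N\}.
\]
The time change $\tau_j$ is nondecreasing, so it does not increase the square variation. The indicator changes value at most once. Thus $V_k(u')\le W$, and convexity of $V_k$ gives $V_k(u)\le W$. Moreover, by Jensen's inequality,
\[
\EE'(u'_{t,j}-u'_{t-1,j})^2=\xi_{t,j}\,\EE'(s_{t,j}-u'_{t-1,j})^2\ge\xi_{t,j}v_{t,j}^2 .
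\]
The sum of the left side over $t$ and $j$ is at most $\EE'V_k(u')^2\le W^2$. This proves \eqref{eq:path}.

Contractivity and the inequality $1-(1-\xi)^2\le2\xi$ give
\[
\alpha\EE\norm{e_t}^2\le\alpha\EE\norm{v_t}^2\le\EE\big[\norm{v_t}^2-\norm{e_t}^2\big]\le2\EE\sum_j\xi_{t,j}v_{t,j}^2 .
\]
By \eqref{eq:path}, some deterministic $t\in(k-N,k]$ therefore satisfies $\EE\norm{e_t}^2\le\frac2{\alpha N}\EE W^2\le\frac14\EE W^2$.

The number $u_{k,j}$ is a convex combination of $u_{t,j}$ and $s_{t+1,j},\dots,s_{k,j}$. Hence $|e_{k,j}|\le|e_{t,j}|+\max_{t\le t'\le k}|s_{k,j}-s_{t',j}|$, and so $\norm{e_k}\le\norm{e_t}+V_k(s)$. Consequently
\[
\norm{e_k}_{L^2}\le\tfrac12\norm{e_{k-N}}_{L^2}+\tfrac32\norm{V_k(s)}_{L^2}.
\]
Since $q^{-N/2}\le e^{1/5}\le5/4$, we get $\tn e\le\frac58\tn e+\frac32\tn{V(s)}$, which is the first claim. Finally, \eqref{eq:path} gives $\tn{V(u)}\le\tn{V(s)}+\frac54\tn e\le6\tn{V(s)}$. \qed

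\subsection{Proof of Proposition~\ref{prop:integral}}

Let $T$ be geometric, with $\mathbb P(T=t)=\lambda(1-\lambda)^{t-1}$ for $t\ge1$. Since $q\ge1-\lambda/2$,
\begin{equation}\label{eq:geom}
\EE q^{-T}=\frac\lambda{q-1+\lambda}\le2,\qquad\EE T=\frac1\lambda,\qquad\EE T^2\le\frac2{\lambda^2}.
\end{equation}
By \eqref{eq:shift}, $\tn{\cA a}\le2\tn a$ whenever $a_0=0$.

We have $m=\cA s$. Put $p=s-m$, $z=m+\lambda I$ and $e=z-u$. Then $p_0=e_0=0$ and $s-u=p+e-\lambda I$. It follows that $\lambda I_{k+1}=(1-\lambda)\lambda I_k+\lambda(p_k+e_k)$, that is, $\lambda I=\cA(p+e)$. Thus
\begin{equation}\label{eq:Ibound}
\lambda\tn I\le2(P+\tn e),\qquad\tn{s-u}\le3(P+\tn e).
\end{equation}
The sequence $u$ is the EF21 tracker of $z$, and $\Delta z=\lambda\sS(p+s-u)$. Proposition~\ref{prop:ef} and $q^{-1/2}\le8/7$ give
\[
\tn e\le\frac{5\lambda}\alpha\cdot\frac87\,(4P+3\tn e)\le\frac{4P+3\tn e}7 .
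\]
So $\tn e\le P$, and \eqref{eq:Ibound} yields the first two claims. The third follows from $u-\cA u=p-(s-u)+\cA(s-u)$. \qed

\section{Proofs of the main theorems}

\subsection{Proof of Theorem~\ref{thm:general}}

We apply Lemma~\ref{lem:master} with $y=x$ and $v=g$. By the triangle inequality,
\begin{equation}\label{eq:split}
\tn\delta\le L\tn{x-w}+\frac1n\sum_{i=1}^n\tn{\nabla F_i(w)-g^i}.
\end{equation}
Since $\aD+\sqrt{1-\aD}\ge1$, we have $\Lambda\ge\mu/\aD$. For small $c$, Proposition~\ref{prop:ef} therefore applies to both links. On the downlink it gives $\tn{x-w}\le5\Gamma(1/\aP)$. By \eqref{eq:shift},
\[
\tn{\Delta w}\le\tn{\Delta x}+(1+q^{-1/2})\tn{x-w}\lesssim\Gamma(1/\aP).
\]
On the uplink, Proposition~\ref{prop:ef} bounds the $i$-th term of \eqref{eq:split} by $5L_i\tn{\Delta w}\sqrt{1-\aD}/\aD$. Hence $\tn\delta\lesssim\Lambda\Gamma(1/\aP)$. The hypothesis of Lemma~\ref{lem:master} holds with
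\[
a=C\Lambda^2\gamma^2/\aP^2,\qquad b=C\Lambda^2\gamma/\aP .
\]
For small $c$ we have $\gamma\le1/(8L)$, $a\le1/300$ and $aL\le b$. As $L\le\Lambda$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:shrink}}

Both compressors belong to $\BB(\alpha)$. Also $N\le16/\alpha$ and $J+1\lesssim\ell$, and $\mu\gamma N\le2/5$ for small $c$. On the downlink, Proposition~\ref{prop:shrink} gives $\tn{x-w}\le4\tn{V(x)}$ and $\tn{V(w)}\le6\tn{V(x)}$. On the uplink, the same proposition and Lemma~\ref{lem:variation} give
\[
\tn{\nabla F_i(w)-g^i}\le4\tn{V(\nabla F_i(w))}\le24\sqrt2(J+1)L_i\tn{V(x)}.
\]
By \eqref{eq:split}, $\tn\delta\le40(J+1)\tL\tn{V(x)}$. The second part of Lemma~\ref{lem:variation} now verifies the hypothesis of Lemma~\ref{lem:master} with
\[
a=C\ell^2\tL^2\gamma^2/\alpha^2,\qquad b=C\ell^4\tL^2\gamma/\alpha .
\]
For small $c$ we have $\gamma\le1/(8L)$, $a\le1/300$ and $aL\le b$, which completes the proof. \qed

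\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The proof for B-ELF.}
For later use we allow any $\aP\in(0,1]$. Write $v=(v_1,v')$, and take $n=1$ and $F(x)=\mu x_1^2/2+L\norm{x'}^2/2$. Put $a=1-\aP$ and $b=1-2\aD$, and define
\begin{equation}\label{eq:badQ}
\cQ^{\rm P}(v)=\big(v_1,(1+a)v'\big),\qquad
\cQ^{\rm D}(v)=\big(\aD(v_1-\norm{v'}),(1+b)v'\big).
\end{equation}
Clearly $\cQ^{\rm P}\in\BB(\aP)$. By convexity of the square and $b^2\le b$,
\begin{equation}\label{eq:contr}
\norm{v-\cQ^{\rm D}(v)}^2=\big((1-\aD)v_1+\aD\norm{v'}\big)^2+b^2\norm{v'}^2\le(1-\aD)\norm v^2 .
\end{equation}
So Lemma~\ref{lem:funnel} applies with $\varrho(v)=\norm{v'}$.

Each coordinate $j\ge2$ evolves linearly. Dropping the index $j$, we have \eqref{eq:lmc} together with
\[
w_k+aw_{k-1}=(1+a)x_k,\qquad g_k+bg_{k-1}=(1+b)Lw_k,\qquad v_k=\frac{g_k-g_{k-1}}{1+b},
\]
where $v_k$ is the input of $\cQ^{\rm D}$. Hence $v_k$ is a multiple of $x_0$ plus $\sum_{t=1}^k\theta_tZ_{k-t}$, where
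\[
\Theta(z):=\sum_{t\ge1}\theta_tz^t=\frac{\sqrt{2\gamma}\,Lz(1-z)\Phi(z)}{(1+b)\big(1-z+\gamma Lz\Phi(z)\big)},\qquad
\Phi(z)=\frac{(1+a)(1+b)}{(1+az)(1+bz)}.
\]
On the unit circle $|\Phi|\le2/(\aP\aD)$, so $|1-z+\gamma Lz\Phi(z)|\le4$. On the arc $z=-e^{\mathrm i\omega}$, $|\omega|\le\alpha$, we have $|1+az|\le2\aP$, $|1+bz|\le3\aD$ and $|1-z|\ge1$. On this arc, therefore, $|\Theta(z)|\ge\sqrt{2\gamma}L/(24\aP\aD)$.

If $\sum\theta_t^2$ is finite, the rational function $\Theta$ has no pole in the closed unit disc, and Parseval's identity gives
\[
\sum_{t\ge1}\theta_t^2\ge c\,\frac{L^2\gamma\,\alpha}{\aP^2\aD^2}.
\]
If the sum is infinite, this bound is trivial. A centered Gaussian variable $Y$ satisfies $\EE|y+Y|\ge\EE|Y|$ for all $y$. Conditioning on $x_0$, we get
\[
R_k=\EE\norm{v_k'}\ge\frac1{\sqrt{d-1}}\sum_{j\ge2}\EE|v_{k,j}|\ge c\sqrt d\,\Big(\sum_{t\le k}\theta_t^2\Big)^{1/2}.
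\]
Lemma~\ref{lem:funnel} yields
\begin{equation}\label{eq:Blower}
\mathcal B\ge c\,\frac{\min\{\aP,\aD\}}{\aP^2\aD^2}\cdot\frac{L^2d\gamma}\mu .
\end{equation}
For $\aP\le\aD$, this is (i).

\paragraph{The proof for P-ELF.}
Take $n=1$ and $F(x)=L\norm x^2/2$. On the downlink use the second compressor of \eqref{eq:badQ}, with $\aP$ in place of $\aD$. This compressor is positively homogeneous. Hence $g_k=Lw_k$ follows the D-ELF recursion with the same compressor. Applying \eqref{eq:Blower} with downlink coefficient $1$ and uplink coefficient $\aP$ proves (ii).

\paragraph{The proof for D-ELF.}
Let $d'=\lfloor(d-1)/2\rfloor$ and write $x=(x_1,y,z)$ with $y,z\in\RR^{d'}$. A leftover coordinate, if there is one, is transmitted exactly. Let $\Omega=\Omega_0/\sqrt\gamma$, where $\Omega_0$ is a large universal constant, and let $\eta=L/(4\Omega)$. Take $n=2$ and
\[
F_1(x)=-\frac\eta\Omega\sum_{j=1}^{d'}\cos\big(\Omega(y_j+z_j)\big),\qquad F_2(x)=\mu\norm x^2-F_1(x).
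\]
Then $F=\mu\norm x^2/2$, and the two gradients are Lipschitz with constants $L/2$ and $2\mu+L/2\le L$. Let $\sgn$ act coordinatewise with values $\pm1$. Define the compressor by
\[
v-\cQ^{\rm D}(v)=\Big((1-\aD)v_1+\aD\norm{v_z},\ \ 0,\ \ -(1-2\aD)\norm{v_z}\frac{\sgn(v_y)}{\sqrt{d'}}\Big).
\]
It belongs to $\BB(\aD)$, as in \eqref{eq:contr}. Lemma~\ref{lem:funnel} applies with $\varrho(v)=\norm{v_z}$.

The $y$-block and the $z$-block of $\nabla F_1(x_k)$ both equal the vector $s_k$ with entries $\eta\sin(\Omega(y_{k,j}+z_{k,j}))$. Let $v_k$ be the compressor input of device $1$. The $y$-block is sent exactly, so $v_{k,y}=\Delta s_k$, and
\[
v_{k+1,z}=-(1-2\aD)\norm{v_{k,z}}\frac{\sgn(\Delta s_k)}{\sqrt{d'}}+\Delta s_{k+1}.
\]
Project on the unit vector $-\sgn(\Delta s_k)/\sqrt{d'}$ to obtain
\begin{equation}\label{eq:growth}
\norm{v_{k+1,z}}\ge(1-2\aD)\norm{v_{k,z}}-\frac1{\sqrt{d'}}\sum_{j=1}^{d'}\sgn(\Delta s_{k,j})\,\Delta s_{k+1,j}.
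\end{equation}

Given the past, each new phase $\Omega(y_{k,j}+z_{k,j})$ is Gaussian with variance $4\Omega_0^2$. Modulo the period of the sine, its law tends to the uniform law in total variation as $\Omega_0\to\infty$, uniformly in the mean. For $k\ge2$, the law of $(s_{k-1,j},s_{k,j},s_{k+1,j})/\eta$ is thus uniformly close to that of three independent sines $S_0,S_1,S_2$ of uniform phases. These satisfy
\[
-\EE\big[\sgn(S_1-S_0)(S_2-S_1)\big]=\EE\big[\sgn(S_1-S_0)S_1\big]=\tfrac12\EE|S_1-S_0|>0 .
\]
The integrand is bounded by $2$. So, for a large universal $\Omega_0$, the last term of \eqref{eq:growth}, with its sign, has expectation at least $c\eta\sqrt{d'}$. Hence $\liminf_k\EE\norm{v_{k,z}}\ge c\eta\sqrt{d'}/(2\aD)$, and $\liminf_kR_k\ge cL\sqrt{\gamma d}/\aD$. Lemma~\ref{lem:funnel} gives (iii). \qed

\subsection{Proof of Theorem~\ref{thm:topr}}

\paragraph{The two problems.}
Split the coordinates into sets $A$ and $B$ of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. Let $\phi(0)=0$ and $\phi'(t)=\min\{\max\{t,0\},1\}$. For $\vartheta\in[0,1]$, put
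\[
F_1^\vartheta(x)=\frac L2\norm{x_A}^2+2\vartheta\sum_{j\in B}\phi(\sqrt\mu\,x_j),\qquad F_2(x)=\mu\norm{x_B}^2 .
\]
These functions have the required convexity and smoothness. Let $\pi^\vartheta$ be the corresponding target. Let $\rho_0$ be $\pi^0$ conditioned on the event that $x_j\le0$ for all $j\in B$. It is also $\pi^\vartheta$ conditioned on this event, whose $\pi^\vartheta$-probability is at least $2^{-|B|}$. Hence $H_{\pi^\vartheta}(\rho_0)\le d$.

Write $\mathrm{Hel}^2(\nu,\nu')=\int(\sqrt\nu-\sqrt{\nu'})^2$. This is at most the KL divergence, and at most twice the total variation distance. For a standard normal $Y$, the function $\psi(t)=\log\EE e^{-t\phi(Y)}$ has $\psi''\ge c_0>0$ on $[0,1]$. From now on fix $\vartheta^2=80\varepsilon/(c_0|B|)$. For small $\varepsilon$ we have $\vartheta\sqrt d\le1/10$, and
\begin{equation}\label{eq:hel}
\mathrm{Hel}^2(\pi^0,\pi^\vartheta)=2-2e^{|B|(\psi(\vartheta/2)-\psi(\vartheta)/2)}\ge2-2e^{-10\varepsilon}\ge10\varepsilon .
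\end{equation}
The two problems are those with parameters $0$ and $\vartheta$. Suppose that $(\gamma,K)$ succeeds on both. We may assume $K\le L^2d^2/(\mu^2\varepsilon)$, since otherwise there is nothing to prove. Below, $x_t$ and $g_t^i$ refer to the run on the problem with parameter $0$.

\paragraph{The horizon cannot be short.}
For $j\in B$ we have $g_{t,j}=\mu x_{t',j}$ for some $t'\le t$. Put
\[
M_j(t)=\max_{t'\le t}|x_{t',j}-x_{0,j}|,\qquad U_j(t)=\max_{t'\le t}\Big|\sum_{l<t'}Z_{l,j}\Big| .
\]
Then $M_j(t)\le\gamma t\mu(|x_{0,j}|+M_j(t))+\sqrt{2\gamma}\,U_j(t)$. Hence
\begin{equation}\label{eq:move}
M_j(t)\le2\gamma t\mu|x_{0,j}|+2\sqrt{2\gamma}\,U_j(t)\qquad\text{if }\gamma t\mu\le1/2 .
\end{equation}
We have $\sqrt\mu\,\EE x_{0,j}\in[-0.8,-0.79]$, and $\EE U_j(K)\le2\sqrt K$ by Doob's inequality. If $\gamma K\mu\le10^{-3}$, then \eqref{eq:move} gives $\sqrt\mu\,\EE M_j(K)\le0.2$, so $\sqrt\mu\,\EE x_{K,j}\le-1/2$. By \eqref{eq:mean} below, the KL error would be at least $1/8>\varepsilon$. Therefore
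\begin{equation}\label{eq:horizon}
\gamma K\mu>10^{-3}.
\end{equation}

\paragraph{The step-size cannot be large.}
Let $m=\lceil16\vartheta^2\mu/(L^2\gamma)\rceil$, and suppose for contradiction that $mr\le d/4$. For $1\le t\le K$, put $t'=\min\{t,m\}$, $t_0=t-t'$ and $h_t=\frac12L\sqrt{\gamma t'}$.

First consider $j\in A$, and define
\[
Y_j=L\Big(x_{t_0,j}-t'\gamma g_{t_0,j}+\sqrt{2\gamma}\sum_{l=t_0}^{t-1}Z_{l,j}\Big)-g^1_{t_0,j}.
\]
Device $2$ contributes zero on $A$. So, if device $1$ does not select $j$ at the times $t_0+1,\dots,t-1$, then $Y_j$ is the $j$-th entry of its compressor input at time $t$. Given the history up to $t_0$, the variables $Y_j$ are independent Gaussians with variance $2L^2\gamma t'$. Each lies in $[-h_t,h_t]$ with probability at most $1/3$. By Hoeffding's inequality, at least $d/4$ of them lie outside this interval, except with probability $e^{-d/36}$. At most $(m-1)r$ coordinates were selected at those times. Thus at least $r$ entries of the input in $A$ have magnitude greater than $h_t$.

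Next consider $j\in B$. Except with probability $2d(K+1)e^{-d/2}$, we have $\sqrt\mu|x_{0,j}|\le\sqrt d$ and $U_j(t)\le\sqrt{td}$ for all $j\in B$ and $t\le K$. We claim that then
\begin{equation}\label{eq:hidden}
|\partial_jF_1^\vartheta(x_t)|\le h_t .
\end{equation}
For $t\ge m$, the left side is at most $2\vartheta\sqrt\mu\le h_t$. For $t<m$ we have $\gamma t\mu\le4\vartheta^2\le1/2$, so \eqref{eq:move} gives $M_j(t)\le5\sqrt{\gamma td}$. Since $x_{0,j}\le0$, the left side of \eqref{eq:hidden} is at most $2\vartheta\mu M_j(t)\le5\vartheta\sqrt d\,L\sqrt{\gamma t}\le h_t$.

Now run the second problem with the same $x_0$ and $Z_k$. The initial estimators agree with those of the first run, and $g^1_0$ vanishes on $B$. On the events above, induction on $t$ shows that device $1$ selects the same $r$ coordinates of $A$ in both runs, so the two runs coincide up to time $K$. The exceptional probability is at most
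\[
Ke^{-d/36}+2d(K+1)e^{-d/2}\le\varepsilon/2,
\]
by the bounds on $K$ and $d$. The triangle inequality gives $\mathrm{Hel}(\pi^0,\pi^\vartheta)\le3\sqrt\varepsilon$, which contradicts \eqref{eq:hel}.

Hence $m>d/(4r)\ge1$. Then $16\vartheta^2\mu/(L^2\gamma)>m-1\ge m/2>1/(8\alpha)$, that is, $\gamma\lesssim\alpha\mu\varepsilon/(L^2d)$. Together with \eqref{eq:horizon}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:ielf}}

Put $h=\gamma/\lambda$. By choosing $c$ small, we make $\tL h$ smaller than any required universal constant. In particular $\mu\gamma\le\lambda/2$.

\paragraph{Virtual iterates.}
In both options,
\[
I_k:=I^0_k+\frac1n\sum_{i=1}^nI^i_k=\sum_{t<k}\big(\nabla F(w_t)-g_t\big).
\]
Let $y_k=x_k-\gamma I_k$ for $k<K$, and let $y_K=\hat x$. Then $y_0=x_0$ and
\[
y_{k+1}=y_k-\gamma v_k+\sqrt{2\gamma}Z_k,\qquad v_k=\nabla F(w_k)+\zeta_k ,
\]
where $\zeta_{K-1}=\frac1n\sum_i(\hat I^i-I^i_K)$ and all other $\zeta_k$ vanish. The vector $I^i_K=I^i_{K-1}+\nabla F_i(w_{K-1})-g^i_{K-1}$ does not involve $Z_{K-1}$, and neither does $\hat I^i$. Thus $(y_k,v_k)$ is independent of $Z_k$ for every $k<K$.

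\paragraph{Tracking errors.}
Let $s^i=\nabla F_i(w)$ and $P=\frac1n\sum_i\tn{s^i-\cA s^i}$. Apply Proposition~\ref{prop:integral} on each device. Its third bound gives $\tn{\bar g-\cA\bar g}\le19P$. In Option A, apply the proposition once more on the server. In both options we obtain
\[
\tn I\le(4+4\cdot19)P/\lambda=80P/\lambda,\qquad\tn{\nabla F(w)-g}\le(6+6\cdot19)P=120P .
\]
The final $M$ updates reduce the $L^2$ error by the factor $(1-\alpha)^{M/2}\le L\gamma$. Therefore
\[
\tn\zeta\le L\gamma\cdot\frac1n\sum_i\big(\tn{I^i}+\tn{s^i-g^i}\big)\le L\gamma\Big(\frac4\lambda+6\Big)P\le5LhP .
\]
It follows that
\begin{equation}\label{eq:gv}
\tn g\le\tn v+121P,\qquad
\tn\delta\le L\tn{w-x}+L\gamma\tn I+\tn\zeta\le L\tn{w-x}+85LhP .
\end{equation}

\paragraph{Bounding $P$.}
In Option A, $w=x$. In Option B, Proposition~\ref{prop:ef} gives $\tn{w-x}\le5\Gamma(1/\aP)\le\Gamma(1/\lambda)$. By \eqref{eq:geom} and the Cauchy--Schwarz inequality, $\EE[Tq^{-T/2}]\le2/\lambda$, $\EE\sqrt T\le\lambda^{-1/2}$ and $\EE q^{-T/2}\le2$. Using \eqref{eq:shift}, we get
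\[
P\le\tL\sum_{t\ge1}\mathbb P(T=t)\tn{w-\sS^tw}
\le\tL\big(2\Gamma(1/\lambda)+3\tn{w-x}\big)
\le5\tL\big(h\tn g+\sqrt{hd/\mu}\big).
\]
Insert the first bound of \eqref{eq:gv}. When $605\tL h\le1/2$, this gives
\[
P\le10\tL\big(h\tn v+\sqrt{hd/\mu}\big).
\]

\paragraph{Conclusion.}
The first bound of \eqref{eq:gv} also gives, in both options,
\[
\tn{w-x}\le5\chi\gamma\tn v+5\sqrt{\chi\gamma d/\mu}+16hP .
\]
Substituting the last two displays into the second bound of \eqref{eq:gv} verifies the hypothesis of Lemma~\ref{lem:master} with
\[
a=CL^2(\chi^2\gamma^2+\tL^2h^4),\qquad b=CL^2(\chi\gamma+\tL^2h^3).
\]
Since $\chi\gamma\le h$, we have $a\le1/300$ and $aL\le b$ for small $c$. As $h=40\gamma/\alpha$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor}}

In each theorem, take the largest admissible $\gamma$ for which the bias term is at most $\varepsilon/2$. Then take $K\ge(\mu\gamma)^{-1}\log(4\KL{\rho_0}/\varepsilon)$. This gives the stated iteration counts. The $M=\tO(1/\alpha)$ final messages of I-ELF are absorbed in $\tO(R)$.

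For the last claim, toss in each iteration one common coin with success probability $p$. On failure, replace the outputs of all compressors by zero, so that nothing is sent. In Option A, the inputs of all calls in an iteration are determined before its coin is tossed. The modified compressors belong to $\BB(p\alpha)$, so Theorem~\ref{thm:ielf} applies with $p\alpha$ in place of $\alpha$. With $K_0=L^2d/(\mu^2\varepsilon)$, the method now needs $\tO(K_0+R/p)$ iterations, of which $\tO(pK_0+R)$ communicate in expectation. Choose $p=\min\{1,R/K_0\}$. \qed

\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:master}}

We use two published inequalities. Let $y(t)=y-tv+\sqrt2B_t$, where the Brownian motion $B$ is independent of the pair $(y,v)$. Let $\nu_t$ be the law of $y(t)$. Then
\[
\frac d{dt}\KL{\nu_t}\le-\frac34\FS{\nu_t}+\EE\norm{v-\nabla F(y(t))}^2,\qquad
\EE\norm{\nabla F(y(t))}^2\le\FS{\nu_t}+2dL .
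\]
The first inequality goes back to \cite{vw}. It is stated for a general random drift in \cite{bces}; see also Lemma~1 of \cite{elf}. The second is from \cite{celsz} and holds for any law.

Fix $k$, take $(y,v)=(y_k,v_k)$, and let $0<t\le\gamma$. Write $J_t=\FS{\nu_t}$, $D_k=\EE\norm{\delta_k}^2$, $U_k=\EE\norm{v_k}^2$ and $X_t=\EE\norm{v_k-\nabla F(y(t))}^2$. Then
\[
X_t\le2D_k+2L^2\gamma^2U_k+4L^2\gamma d,\qquad U_k\le2J_t+4dL+2X_t .
\]
Since $L\gamma\le1/8$, substituting each inequality into the other gives
\[
U_k\le3J_t+6dL+5D_k,\qquad X_t\le\tfrac18J_t+3D_k+6L^2\gamma d .
\]
In particular $J_t\ge j_k:=\frac13\max\{U_k-6dL-5D_k,0\}$. By LSI,
\[
\frac d{dt}\KL{\nu_t}\le-\mu\KL{\nu_t}-\tfrac18j_k+3D_k+6L^2\gamma d .
\]
Integrate over $[0,\gamma]$, use $\gamma/2\le(1-q)/\mu\le\gamma$, and iterate over $k$. For the law $\nu_K$ of $y_K$ we obtain
\[
\KL{\nu_K}+\frac\gamma{16}\sum_{k<K}q^{K-1-k}j_k\le\mathcal R:=q^K\KL{\rho_0}+3\tn\delta^2+\frac{12L^2\gamma d}\mu .
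\]
Since $U_k\le3j_k+6dL+5D_k$, it follows that
\[
\tn v^2\le48\mathcal R+12dL/\mu+5\tn\delta^2\le50\mathcal R+12dL/\mu .
\]
The hypothesis on $\tn\delta$ now gives
\[
\mathcal R\le q^K\KL{\rho_0}+150a\mathcal R+(36aL+3b+12L^2\gamma)\,d/\mu .
\]
As $\mathcal R$ is finite and $150a\le1/2$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:variation}}

For $0\le l\le J$, partition $[k-N,k]$ into intervals of length $2^l$. Let $D_l(s)^2$ be the sum of $\norm{s_{t'}-s_t}^2$ over the intervals $[t,t']$ of this partition. Clearly $D_l(s)\le V_k(s)$.

Every subinterval with integer endpoints is a union of nonoverlapping dyadic intervals, at most two of each length. For each coordinate, decompose in this way the intervals that attain the maximum in $V_k(s)$. No dyadic interval is used twice for the same coordinate. Minkowski's inequality over the levels, and $(y+z)^2\le2y^2+2z^2$ within a level, give the Rademacher--Menshov type bound
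\begin{equation}\label{eq:dyadic}
V_k(s)\le\sqrt2\sum_{l=0}^JD_l(s).
\end{equation}
Apply it to $G(s)$. Since $D_l(G(s))\le L_GD_l(s)\le L_GV_k(s)$, the first claim follows.

For the second claim, write $x_t=x_0-\gamma\sum_{0\le l<t}g_l+B_t$ with $B_t=\sqrt{2\gamma}\sum_{0\le l<t}Z_l$. As $V_k$ is a seminorm,
\[
V_k(x)\le\gamma\sum_{t=1}^N\norm{g_{k-t}}\mathbf 1_{k\ge t}+V_k(B).
\]
The first term has discounted norm at most $Nq^{-N/2}\gamma\tn g\le\frac54N\gamma\tn g$. For the second, $\EE D_l(B)^2\le2N\gamma d$, so \eqref{eq:dyadic} gives $\norm{V_k(B)}_{L^2}\le2(J+1)\sqrt{N\gamma d}$. The total weight is at most $2/\mu$, and $2\sqrt2\le3$. \qed

\subsection{Proof of Lemma~\ref{lem:funnel}}

If the coordinate $x_j$ has law $\mathcal N(0,1/\mu)$ under $\pi$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:mean}
\KL\nu\ge\sup_{t\in\RR}\Big\{t\,\EE_\nu x_j-\frac{t^2}{2\mu}\Big\}=\frac\mu2(\EE_\nu x_j)^2 .
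\end{equation}
Let $a_k=\EE x_{k,1}$ and $b_k=\EE g_{k,1}$. Averaging the updates over the devices, we find
\[
a_k-a_{k-1}=-\gamma b_{k-1},\qquad b_k-b_{k-1}=\aD(\mu a_k-b_{k-1}-R_k).
\]
Hence
\[
\mu a_k-R_k=\frac{b_k-b_{k-1}}{\aD}-\frac{a_k-a_{k-1}}\gamma .
\]
We may assume that $\limsup_K\KL{\rho_K}$ is finite. Then $(a_k)$ is bounded by \eqref{eq:mean}, and so is $(b_k)$. The right side of the last display telescopes, so its Ces\`aro means tend to zero. Thus $\limsup_k\mu a_k\ge\liminf_kR_k$, and \eqref{eq:mean} completes the proof. \qed

\end{document}
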